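# An Existence Criterion for Locally Convergent Symmetry-Preserving Reduced-Order Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-invariant observers of order $n$ are studied for nonlinear systems with $n$ unmeasured states and a Lie group symmetry that has a moving frame on the measured states. Every such symmetry-preserving observer whose state is a global change of coordinates of the estimate is shown to arise from an action of the group on $\mathbb R^n$. Neither this action nor the action on the plant has to be linear. For $n\ge2$ and observer actions of finite type, which include analytic actions and actions of compact groups, a necessary and sufficient condition is given for a locally exponentially convergent observer to exist. The invariants are assumed to stay in a compact set, and the invariant inputs to have bounded rate. The usual integrability condition on the gain is needed only where the invariants can be held still on average. Without inputs, the criterion becomes detectability together with a condition at the relative equilibria. As an example, the torque-free asymmetric rigid body with measured attitude has such an observer on a compact set of momenta exactly when the set excludes zero.

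## I. INTRODUCTION

A detectable linear system has an observer whose order is the number of unmeasured states [1]. For nonlinear systems there is an additional difficulty. A reduced-order observer has no free correction term: its gain comes from a change of coordinates, so it must satisfy an integrability condition. Immersion and invariance designs [2] and their convex, contraction-based counterparts [3] apply when suitable coordinates can be found. Shim and Praly [4] relate full-order and reduced-order observers through linear changes of coordinates. Sanfelice and Praly [5] obtain a locally convergent reduced-order observer from a detectability metric wherever some coordinates make the metric block diagonal. They guarantee such coordinates near a regular point of a scalar output, and in [6] they proceed under a further geometric hypothesis. Dynamic scaling [7] and Kazantzis–Kravaris/Luenberger observers [8] avoid the integrability condition by adding states.

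Symmetry places a second constraint on the gain. Full-order invariant observers were characterized by Bonnabel et al. [9]; see also the equivariant theory of Mahony et al. [10]. The closest work to this paper is that of Hopwood and Woolsey [11]. For a group acting linearly on the unmeasured state, they use a moving frame to build an invariant reduced-order pre-observer with estimate $\hat x=z+\beta(y)$. They prove that it converges if an invariant error system is asymptotically stable. Their theorem does not say when that system can be made stable, or whether another invariant design can succeed when theirs fails.

In this paper we remove the linearity assumption and describe all invariant pre-observers whose state is a global change of coordinates of the estimate (Theorem 1). Each carries its own action of the group. We then determine when one of them converges locally and exponentially (Theorem 2). This requires $n\ge2$, an observer action of finite type, a compact operating set, and invariant inputs of bounded rate. Away from a stationary set, *any* stabilizing gain that ignores the trivially acting directions can be replaced by an integrable one, with no extra states and no explicit time dependence.

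Under the same hypotheses, Theorem 3 gives a detectability criterion for systems without inputs. To our knowledge it is new even for the trivial group. In that case, for $n\ge2$ and a compact set with finitely many equilibria, detectability of the linearization is necessary and sufficient for a locally exponentially convergent observer of order $n$ (Corollary 1).

The proof borrows the corrugations of Nash and Gromov [12], [13] and combines them with classical averaging [14]. The observer coordinates oscillate in space, and the plant's own motion averages the oscillation. The guarantee is uniform over the operating set but local in the estimation error.

Section II fixes notation, and Section III describes the invariant pre-observers. Section IV proves the existence criteria, Section V treats the rigid body, and Section VI concludes.

## II. PRELIMINARIES

Maps and manifolds are smooth unless stated otherwise. Subscripts $x,y,X,Y$ on maps denote partial derivatives.

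### A. Group Actions and the Moving Frame

Let $G$ be a Lie group with identity $e$ and Lie algebra $\mathfrak g$. For a left action $\chi$, write
$$\Lambda_\chi(\zeta)\xi=\tfrac{d}{dt}\big|_{t=0}\chi_{\exp(t\xi)}(\zeta),\qquad \xi\in\mathfrak g .$$
For an action $\chi$ on $\mathbb R^n$, we abbreviate $\Lambda=\Lambda_\chi$ and put $\mathfrak n=\bigcap_\zeta\ker\Lambda(\zeta)$. The action is of *finite type* if, for each $\xi\notin\mathfrak n$, the vector field $\Lambda(\cdot)\xi$ has a nonzero Taylor series at every point.

Analytic actions, including linear and affine ones, are of finite type. So is every action of a compact group. Indeed, such an action preserves a Riemannian metric, and a Killing field on a connected manifold is determined by its value and first derivative at one point.

A *moving frame* [9] for an action $\varrho$ on a manifold $\mathcal Y$ is a map $\gamma:\mathcal Y\to G$ with $\gamma(\varrho_g(y))\,g=\gamma(y)$. Its cross-section is $\mathcal K=\gamma^{-1}(e)$. The map $(g,Y)\mapsto\varrho_g(Y)$ is a diffeomorphism $G\times\mathcal K\to\mathcal Y$. For $Y\in\mathcal K$, we use it to identify $\mathsf T_Y\mathcal Y$ with $\mathsf T_Y\mathcal K\oplus\mathfrak g$, so that $(\dot Y,\xi)$ stands for $\dot Y+\Lambda_\varrho(Y)\xi$.

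### B. Diffeomorphisms

Two standard facts will be used.

**(D1)** A local diffeomorphism of $\mathbb R^n$ that equals the identity outside a compact set is a diffeomorphism, because it is proper and hence a covering.

**(D2)** On a connected oriented manifold of dimension at least two, take distinct points $a_1,\dots,a_k$, distinct points $b_1,\dots,b_k$, and orientation-preserving isomorphisms between the corresponding tangent spaces. Some diffeomorphism isotopic to the identity sends each $a_i$ to $b_i$ with the prescribed derivative. This follows from the disk and isotopy extension theorems [15, Ch. 8].

## III. INVARIANT PRE-OBSERVER

Consider
$$\dot x=f(x,y,u),\qquad \dot y=h(x,y,u).\tag{1}$$
Here $x\in\mathbb R^n$ is unmeasured, $y$ is measured and lies in a connected manifold $\mathcal Y$, and $u\in\mathbb R^m$ is known.

**Assumption 1.** System (1) is invariant under actions $\varphi_g(x)$, $\varrho_g(y)$, $\psi_g(u)$ of $G$, and $\varrho$ has a moving frame $\gamma:\mathcal Y\to G$.

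Define the invariants $X=\varphi_{\gamma(y)}(x)$, $Y=\varrho_{\gamma(y)}(y)$ and $U=\psi_{\gamma(y)}(u)$. Put $q=(X,Y)\in\mathcal Q=\mathbb R^n\times\mathcal K$, and split $h(X,Y,U)=(H,\Xi)\in\mathsf T_Y\mathcal K\oplus\mathfrak g$. With $g=\gamma(y)^{-1}$, differentiating $x=\varphi_g(X)$ and $y=\varrho_g(Y)$ gives
$$\dot q=V(q,U):=(F,H),\qquad g^{-1}\dot g=\Xi,\tag{2}$$
where $F=f(X,Y,U)-\Lambda_\varphi(X)\Xi$.

We use the class of order-$n$ observers of [3, Sec. III-B], which is of immersion and invariance type [2].

**Definition 1.** Let $\Phi:\mathbb R^n\times\mathcal Y\to\mathbb R^n$ be such that each $\Phi(\cdot,y)$ is a diffeomorphism of $\mathbb R^n$. The associated *reduced-order pre-observer* is
$$\dot z=(\Phi_xf+\Phi_yh)(\hat x,y,u),\qquad \Phi(\hat x,y)=z.\tag{3}$$
Its estimate satisfies
$$\dot{\hat x}=f(\hat x,y,u)-\Phi_x^{-1}\Phi_y\big(\dot y-h(\hat x,y,u)\big).\tag{4}$$
The pre-observer is *$G$-invariant* if (4) is invariant for arbitrary smooth signals $y(\cdot)$.

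The vector field in (3) is the only one that makes the zero-error manifold $\{z=\Phi(x,y)\}$ positively invariant. Running it does not require $\dot y$.

In [11], invariance is imposed only for $\dot y=h(x,y,u)$. The two requirements agree when the differences $h(x,y,u)-h(\hat x,y,u)$ span $\mathsf T_y\mathcal Y$. The pre-observers constructed in [11] satisfy both.

Call $\phi:\mathcal Q\to\mathbb R^n$ an *observer map* if each $\phi(\cdot,Y)$ is a diffeomorphism of $\mathbb R^n$.

**Theorem 1.** *Under Assumption 1, the $G$-invariant pre-observers of Definition 1 are exactly those with*
$$\Phi(x,y)=\chi_{\gamma(y)^{-1}}\big(\phi(X,Y)\big),\tag{5}$$
*where $\chi$ is an action of $G$ on $\mathbb R^n$ and $\phi$ is an observer map. The invariant error $\eta=\varphi_{\gamma(y)}(\hat x)-X$ obeys*
$$\begin{aligned}\dot\eta={}&F(X+\eta,Y,U)-F(X,Y,U)\\&-K^\phi(X+\eta,Y)\big(h(X+\eta,Y,U)-h(X,Y,U)\big),\end{aligned}\tag{6}$$
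*where*
$$K^\phi(\dot Y,\xi)=-\phi_X^{-1}\big(\phi_Y\dot Y+\Lambda(\phi)\xi\big).\tag{7}$$

*Proof.* Equation (4) says that $(\dot{\hat x},\dot y)-(f,h)(\hat x,y,u)$ lies in $\ker d\Phi$. Since $(f,h)$ is invariant, (4) is invariant exactly when $G$ preserves $\ker d\Phi$.

Suppose it does. The level sets of $\Phi$ are graphs over $\mathcal Y$ and are therefore connected. Hence $\Phi(\varphi_g(x),\varrho_g(y))$ is constant on each of them, and
$$\Phi(\varphi_g(x),\varrho_g(y))=\chi_g(\Phi(x,y))\tag{8}$$
for uniquely determined maps $\chi_g$. Uniqueness gives the group law, and fixing $y$ shows that $\chi$ is smooth. Taking $g=\gamma(y)$ gives (5) with $\phi=\Phi|_{\mathcal Q}$. Conversely, (5) implies (8), so $G$ preserves $\ker d\Phi$.

For the error system, put $\hat X=X+\eta$ and $g=\gamma(y)^{-1}$. Differentiating $z=\chi_g(\phi(\hat X,Y))$ gives
$$\dot z=d\chi_g\big[\phi_X\dot{\hat X}+\phi_YH+\Lambda(\phi)\Xi\big],$$
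with $H$ and $\Xi$ evaluated at the true state. By (2), the right side of (3) is the same expression with $\dot{\hat X},H,\Xi$ replaced by $F,H,\Xi$ evaluated at $(\hat X,Y,U)$. Equating the two and subtracting $\dot X=F$ gives (6). ∎

**Remark 1.** If $\varphi$ is linear, the choice $\chi=\varphi$ and $\phi=X-\ell(Y)$ gives the pre-observer of [11, Thm. 1]. Equation (6) is then the error system of [11, Thm. 2]. For every other choice of $\chi$ and $\phi$, asymptotic stability of (6), local or global, remains sufficient for the invariant error to converge.

## IV. INVARIANT OBSERVER

We now ask when $\phi$ can be chosen to make (6) stable. Assumption 1 holds throughout, and an action $\chi$ is fixed.

### A. Stabilizing Gains

Fix a compact *operating set* $\Omega\subset\mathcal Q\times\mathbb R^m$, with projection $\Omega_0\subset\mathcal Q$, and a constant $\nu\geq0$. An *admissible motion* is a solution of $\dot q=V(q,U)$ on a time interval such that $(q,U)$ stays in $\Omega$ and $U$ is $\nu$-Lipschitz. The group variable $g$ is unrestricted.

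**Definition 2.** A $G$-invariant pre-observer is a *$G$-invariant observer on $\Omega$* if there are $c,\lambda,\delta>0$ such that, along every admissible motion,
$$|\eta(t)|\le c\exp(-\lambda(t-t_0))\,|\eta(t_0)|\tag{9}$$
whenever $t\ge t_0$ and $|\eta(t_0)|\le\delta$.

A *gain* is any smooth family of linear maps $K(q):\mathsf T_Y\mathcal K\oplus\mathfrak g\to\mathbb R^n$. Put $A=F_X$ and $C=(H_X,\Xi_X)$. The gain is *stabilizing* if an estimate (9) holds for
$$\dot\eta=(A-KC)\eta.\tag{10}$$

A pre-observer is an observer on $\Omega$ if and only if $K^\phi$ is stabilizing. Indeed, (6) differs from (10) with $K=K^\phi$ by $O(|\eta|^2)$, uniformly on $\Omega$. Differentiation with respect to the initial error gives necessity. Variation of constants and Gronwall's inequality give sufficiency.

A general gain is not of the form (7). We will show that the integrability restriction in (7) matters only on the *stationary set*
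$$E=\big\{q:\ 0\in\operatorname{conv}\{V(q,U):(q,U)\in\Omega\}\big\}.$$
This set is compact by Carathéodory's theorem. Without inputs, it is the set of relative equilibria in $\Omega$.

### B. Averaging Along the Motion

A function $s:\mathcal Q\to\mathbb R$ is a *clock on* an open set $O$ if $s_X\ne0$ on $O$ and $ds(V)>0$ at every $(q,U)\in\Omega$ with $q\in O$. We call $O$ a *clock domain*. Clock domains do not meet $E$.

For $q\notin E$, let $\Sigma_q$ be the set of covectors that have a nonzero $X$-part and are positive on all $V(q,U)$ with $(q,U)\in\Omega$. This set is open, and it is nonempty by convex separation. Since $\Omega$ is compact, any $s$ with $ds(q)\in\Sigma_q$ is a clock near $q$.

For sections of a vector bundle over $\mathcal Q$, such as gains, write $D_j\rightharpoonup D$ if the $D_j$ are uniformly bounded on $\Omega_0$ and
$$\int c(q,U)\big(D_j(q)-D(q)\big)\,dt\to0 .$$
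This must hold for each continuous family $c$ of linear functionals on the fibers, uniformly over admissible motions of duration at most one. Uniform convergence on $\Omega_0$ implies this convergence. It is preserved by sums and by fixed bundle maps.

A set of sections is *closed* if it contains every such limit of a sequence of its elements. The *closure* of a set is the smallest closed set containing it. Angle brackets denote the mean over one period in $\theta$.

**Lemma 1.**

*(a) Let $s$ be a clock on $O$. Let $D(q,\theta)$ be $2\pi$-periodic in $\theta$ and independent of $\theta$ outside a compact subset of $O$. Then $D(q,js(q))\rightharpoonup\langle D\rangle$ as $j\to\infty$.*

*(b) The gains that are not stabilizing form a closed set.*

*Proof.* (a) The Fourier series of $D-\langle D\rangle$ converges uniformly. It therefore suffices to treat $D=a(q)M'(\theta)$, with $M$ periodic and $a$ compactly supported in $O$. The integrand is then
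$$b(q,U)\,\frac{d}{dt}\frac{M(js)}{j},\qquad b=\frac{c(a)}{ds(V)},$$
where $b$, extended by zero, is continuous on $\Omega$. The second factor is bounded independently of $j$. We may thus replace $b$ by a smooth function, with arbitrarily small error. That function has a common Lipschitz constant along all admissible motions, so integration by parts gives a bound $O(1/j)$.

(b) Let $K_j\rightharpoonup K$ with $K$ stabilizing. Choose $T$ so that the transition matrix of $B=A-KC$ has norm at most $1/4$ over every admissible motion of duration $T$. Put $\Delta_j=(K-K_j)C$ and $N_j(t)=\int_{t_0}^t\Delta_j$. The $\Delta_j$ are uniformly bounded, and $N_j\to0$ uniformly for $t-t_0\le T$.

If $\dot\eta=(B+\Delta_j)\eta$, then $\tilde\eta=(I-N_j)\eta$ satisfies
$$\dot{\tilde\eta}=B\eta-N_j(B+\Delta_j)\eta=(B+o(1))\tilde\eta .$$
For large $j$, the transition matrices for $K_j$ therefore have norm at most $1/2$ over duration $T$. They are bounded over shorter durations, so $K_j$ is stabilizing. ∎

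The next lemma lets overlapping modifications of a gain take turns.

**Lemma 2.** *Let $\mathcal S$ be a closed set of sections. Let $D_0,\dots,D_k$ be sections such that, for $i\ge1$, $D_i$ has compact support in the domain $O_i$ of a clock $s_i$. Suppose $\mathcal S$ contains $D_0+\sum_{i\ge1}a_iD_i$ whenever the smooth functions $a_i$ have pairwise disjoint supports. Then $\mathcal S$ contains $D_0+\sum_{i\ge1}D_i$.*

*Proof.* Suppose not. Choose $a_i$ with compact support in $O_i$ and equal to one on $\operatorname{supp}D_i$. Then $D_0+\sum a_iD_i\notin\mathcal S$.

Let $\mu$ be $2\pi$-periodic, of mean one, and supported in $[-1,1]$ modulo $2\pi$. Given $i\ne l$, take a cutoff $\kappa$ with compact support in $O_i$ that equals one near $\operatorname{supp}a_i$. Replace $a_i$ and $a_l$ by
$$\mu(js_i)\,a_i\qquad\text{and}\qquad\big(1-\kappa+\kappa\,\mu(js_i+\pi)\big)a_l .$$
The new supports are disjoint and lie inside the old ones. By Lemma 1(a), the new sums converge to the old sum, so one of them lies outside $\mathcal S$. Repeating this for every pair contradicts the hypothesis. ∎

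### C. Approximation by Realizable Gains

Let $\mathcal R$ be the set of gains $K^\phi$ for the fixed action $\chi$, and let $\overline{\mathcal R}$ be its closure. Vectors in the summand $\mathbb R^n$ of $\mathsf T_q\mathcal Q$ are called *vertical*. For a gain $K$, put
$$\widetilde K(\dot Y,\xi)=\big(K(\dot Y,\xi),\dot Y\big)\in\mathsf T_q\mathcal Q .$$
Then (7) is equivalent to
$$d\phi\,\widetilde K^\phi(\dot Y,\xi)=-\Lambda(\phi)\xi.\tag{11}$$
A linear map $N:\mathsf T_q\mathcal Q\to\mathbb R^n$ is regarded as an endomorphism of $\mathsf T_q\mathcal Q$. The rank-one map formed from a vertical vector $v$ and a covector $\sigma$ is written $v\sigma$. Its trace is $\sigma(v)$.

**Lemma 3.** *Let $n\ge2$, and let $N(q):\mathsf T_q\mathcal Q\to\mathbb R^n$ be a field of linear maps with compact support in $\mathcal Q\setminus E$. Then $K+N\widetilde K\in\overline{\mathcal R}$ for every $K\in\overline{\mathcal R}$.*

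*Proof.* Call a field $N$ *neutral* if it has this property. The expression $K+N\widetilde K$ preserves limits in each argument. Hence the neutral fields form a closed set, and neutrality need only be tested on $K\in\mathcal R$.

The operation multiplies $\widetilde K$ by $I+N$. Thus, if $N$ and $N'$ are neutral, so is $(I+N)(I+N')-I$. In particular, a finite sum of neutral fields with disjoint supports is neutral.

*Step 1: rank-one fields.* Let $s$ be a clock on $O$, and let $v$ be a vertical field with compact support in $O$ and $ds(v)=0$. We show that $v\,ds$ is neutral.

Choose a vertical field $w_0$ on $O$ with $ds(w_0)=1$. Choose a cutoff $0\le\kappa\le1$ with compact support in $O$ that equals one on $\operatorname{supp}v$. For $0<\delta<1$, put
$$w=\delta\kappa w_0+\frac2\delta v,\qquad \Psi_j(X,Y)=\Big(X+\frac{\sin(js)}{j}\,w,\ Y\Big).$$
Then $ds(w)=\delta\kappa$ and $d\Psi_j=I+\cos(js)\,w\,ds+O(1/j)$. For fixed $Y$, the Jacobian determinant is $1+\delta\kappa\cos(js)+O(1/j)$, which is positive for large $j$.

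Given an observer map $\phi$, (D1) shows that $\phi\circ\Psi_j$ is also an observer map. By (11),
$$\begin{aligned}\widetilde K^{\phi\circ\Psi_j}&=(d\Psi_j)^{-1}\,(\widetilde K^\phi\circ\Psi_j)\\&=\Big(I-\frac{\cos(js)}{1+\delta\kappa\cos(js)}\,w\,ds\Big)\widetilde K^\phi+O(1/j).\end{aligned}$$
For $|a|<1$ we have
$$-\Big\langle\frac{\cos\theta}{1+a\cos\theta}\Big\rangle=a\,r(a),\qquad r(a):=\Big\langle\frac{\cos^2\theta}{1+a\cos\theta}\Big\rangle .$$
Lemma 1(a) now shows that $r(\delta\kappa)\,(\delta^2\kappa^2w_0+2v)\,ds$ is neutral. Since $r(0)=1/2$, this field tends uniformly to $v\,ds$ as $\delta\to0$.

*Step 2: traceless fields.* Fix $q\notin E$. We claim that the maps $v\sigma$ with $\sigma\in\Sigma_q$ and $\sigma(v)=0$ span the traceless maps $\mathsf T_q\mathcal Q\to\mathbb R^n$.

Every linear functional on the maps $\mathsf T_q\mathcal Q\to\mathbb R^n$ has the form $v\sigma\mapsto\sigma(Lv)$ for some $L:\mathbb R^n\to\mathsf T_q\mathcal Q$. Suppose it vanishes on the proposed spanning set. Then
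$$(\sigma\circ L)\wedge(\sigma|_{\mathbb R^n})=0$$
on the open set $\Sigma_q$. This identity is polynomial in $\sigma$, so it holds for all $\sigma$.

For $v\ne0$, it follows that $\sigma(Lv)=0$ whenever $\sigma(v)=0$ and $\sigma|_{\mathbb R^n}\ne0$. Because $n\ge2$, such covectors are dense in the annihilator of $v$. Hence $Lv\in\mathbb Rv$ for all $v$, and $L$ is a multiple of the inclusion. The functional is therefore a multiple of the trace, which proves the claim.

Choose a basis from this spanning set. In a product chart, extend each $v$ as a constant field and each $\sigma$ as the differential of a linear function, cut off away from $q$. Near $q$, these functions are clocks and the fields $v\,ds$ remain a basis. A partition of unity therefore writes any traceless $N$ with compact support off $E$ as a finite sum of fields from Step 1. Their multiples by smooth functions are again of that type. By Lemma 2, $N$ is neutral.

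*Step 3: general fields.* By a partition of unity and Lemma 2, we may assume that $N$ has compact support in the domain $O$ of one clock $s$. Define
$$\Theta(\dot X,\dot Y)=(\dot X_1,-\dot X_2,0,\dots,0)\in\mathbb R^n .$$
Then $\operatorname{tr}\Theta=0$ and $\operatorname{tr}\Theta^2=2$. Write $N=N_0+b\,\Theta^2$, where $b=\frac12\operatorname{tr}N$ and $N_0$ is traceless. Let $\kappa$ have compact support in $O$ and equal one on $\operatorname{supp}N$. By Lemma 1(a),
$$\big(I+N_0+2b\cos(js)\Theta\big)\big(I+\kappa\cos(js)\Theta\big)\rightharpoonup I+N .$$
Each factor differs from $I$ by a field covered by Step 2. Hence $N$ is neutral. ∎

Starting from $K^\phi$, Lemma 3 only produces gains that vanish on $\ker\Lambda(\phi(q))$, which can be larger than $\mathfrak n$. The missing directions will be recovered from nearby points.

**Lemma 4.** *Let $n\ge2$, let $\chi$ be of finite type, and put $\Gamma=\Lambda\circ\phi$ for an observer map $\phi$. Each $q_0\notin E$ has a neighborhood $O$ with a clock $s$, a vertical field $v$, and an integer $k_0$ such that, on $O$,*
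$$ds(v)=0,\qquad \bigcap_{k=0}^{k_0}\ker(v^k\Gamma)=\mathfrak n .$$
*Here $v^k\Gamma$ is the $k$th derivative of $\Gamma$ along $v$.*

*Proof.* Center product coordinates at $q_0$, and choose a linear function $s_0$ with $ds_0\in\Sigma_{q_0}$. Since $n\ge2$, a linear change of $X$ makes $s_0$ independent of $X_1$.

Order multi-indices lexicographically, comparing the last entry first. For $\xi\notin\mathfrak n$, the Taylor series of $X\mapsto\Gamma(X,0)\xi$ is nonzero. Let $a(\xi)$ be its least index with a nonzero coefficient. Elements $\xi$ with distinct least indices are linearly independent, so only finitely many such indices occur. Choose an integer $l\ge2$ larger than all their entries.

On the curve $X=(\tau,\tau^l,\dots,\tau^{l^{n-1}})$, the monomial $X^a$ has order $\sum_i a_il^{i-1}$ in $\tau$. The entries of $a(\xi)$ are digits in base $l$, so every later monomial has strictly larger order. Thus $\Gamma\xi$ has a nonzero Taylor series along this curve.

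The curve is the image of the $X_1$-axis under
$$D(X,Y)=\big(X_1,\ X_2+X_1^l,\ \dots,\ X_n+X_1^{l^{n-1}},\ Y\big).$$
Near $q_0$, put $v=D_*(\partial/\partial X_1)$ and $s=s_0\circ D^{-1}$. Then $ds(v)=0$ and $ds(q_0)=ds_0$. The common kernel of the maps $(v^k\Gamma)(q_0)$ is $\mathfrak n$, and finitely many of them suffice. Their joint injectivity on $\mathfrak g/\mathfrak n$ persists near $q_0$. ∎

### D. The Existence Criterion

**Theorem 2.** *Suppose Assumption 1 holds, $n\ge2$, and $\chi$ is of finite type. A $G$-invariant observer on $\Omega$ with action $\chi$, in the sense of Definition 2, exists if and only if there is a stabilizing gain $K$ such that*

*(i) $K$ vanishes on $\mathfrak n$, and*

*(ii) $K$ agrees with $K^\phi$ at the points of $E$, for some observer map $\phi$.*

*Proof.* For necessity, take the gain $K^\phi$ of the observer itself.

For sufficiency, it is enough to show that $K\in\overline{\mathcal R}$. Indeed, if no gain in $\mathcal R$ were stabilizing, then by Lemma 1(b) no gain in $\overline{\mathcal R}$ would be.

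By (ii), $K-K^\phi$ is a uniform limit on $\Omega_0$ of its products with cutoffs compactly supported off $E$. We may therefore assume that it has such support. Put $\Gamma=\Lambda\circ\phi$, $B_1=-\phi_X^{-1}\phi_Y$ and $B_2=-\phi_X^{-1}$. Condition (i), Lemma 4 and a partition of unity give a finite expansion
$$K(\dot Y,\xi)=(B_1+L_0)\dot Y+B_2\Gamma\xi+\sum_{i\ge1}L_i\,(v_i^{k_i}\Gamma)\xi .\tag{12}$$
Here $L_0$ has compact support off $E$. For $i\geq1$, the matrix function $L_i$ has compact support in the domain $O_i$ of a clock $s_i$, and $v_i$ is vertical with $ds_i(v_i)=0$.

By Lemma 2, it suffices to treat gains (12) in which the $L_i$, $i\ge1$, have disjoint supports. We can then multiply each $v_i$ by a cutoff equal to one near $\operatorname{supp}L_i$, so that the $v_i$ have disjoint compact supports in their clock domains. This does not change (12).

Let $\mathrm{Fl}_i^t$ be the flow of $v_i$. For $\tau>0$, define
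$$\Psi(q)=\mathrm{Fl}_i^{\,\tau\sin(js_i(q))}(q)\qquad\text{for }q\in\operatorname{supp}v_i,$$
and $\Psi(q)=q$ elsewhere. Each flow preserves $s_i$, $Y$ and $\operatorname{supp}v_i$. Hence $\Psi$ is a diffeomorphism, whose inverse is obtained by replacing $\tau$ with $-\tau$. In particular, $\phi'=\phi\circ\Psi$ is an observer map.

The powers of $\sin\theta$ are linearly independent. We can thus choose trigonometric polynomials $\mu_i$ with
$$\langle\mu_i\sin^l\theta\rangle=0\quad(0\le l<k_i),\qquad\langle\mu_i\sin^{k_i}\theta\rangle=k_i!\,.$$
Define
$$K_{j,\tau}(\dot Y,\xi)=(B_1+L_0)\dot Y+\Big(B_2+\sum_{i\ge1}\tau^{-k_i}\mu_i(js_i)L_i\Big)(\Gamma\circ\Psi)\xi .$$
Since $\Gamma\circ\Psi=\Lambda(\phi')$, we have
$$(K_{j,\tau}-K^{\phi'})(\dot Y,\xi)=M_1\dot Y+M_2\Lambda(\phi')\xi,$$
with $M_1$ and $M_2$ compactly supported off $E$. By (11), this difference equals $N\widetilde K^{\phi'}$ for $N=M_1\,dY-M_2\,d\phi'$. Lemma 3 gives $K_{j,\tau}\in\overline{\mathcal R}$.

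Fix $\tau$ and let $j\to\infty$. Lemma 1(a), applied on each $\operatorname{supp}v_i$, gives a limit $K_\tau\in\overline{\mathcal R}$. It is obtained by replacing $js_i$ with $\theta$ and averaging. Taylor's formula gives
$$\Gamma\circ\mathrm{Fl}_i^{\,\tau\sin\theta}=\sum_{l=0}^{k_i}\frac{\tau^l\sin^l\theta}{l!}\,v_i^l\Gamma+O(\tau^{k_i+1}).$$
By the choice of $\mu_i$, it follows that $K_\tau=K+O(\tau)$ uniformly. Hence $K\in\overline{\mathcal R}$. ∎

Theorem 2 identifies two obstructions. The observer cannot use group directions that act trivially on its state, and its gain must be realizable on $E$. If $\mathfrak n=0$ and $E=\emptyset$, any stabilizing gain suffices. For example, $E$ is empty when some angular coordinate of $q$ always increases at a positive rate. If $G$ is compact, every action is of finite type, so for $n\ge2$ Theorems 1 and 2 cover all observers of Definition 2.

**Remark 2.** If $K$ achieves the rate $\lambda$ in (9), the observer can be given any rate $\lambda'\in(0,\lambda)$. To see this, apply Lemma 1(b) with $A+\lambda'I$ in place of $A$.

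**Remark 3.** The theorem fails for $n=1$. Take
$$\dot x=0,\qquad \dot y_1=y_3x,\qquad \dot y_2=1,\qquad \dot y_3=0,$$
with $y_2$ an angle and $\Omega=\{x=0,\ y_3=\pm1\}$. Let $G=\mathbb R$ translate $y_1$ and $z$. Then $E=\emptyset$, $\mathfrak n=0$, and $K(\dot Y,\xi)=y_3\xi$ is stabilizing. However, a realizable gain gives $\dot\eta=y_3\eta/\phi_X$. Since $\phi_X$ has a fixed sign, the error grows on one of the two circles.

### E. Systems Without Inputs

Without inputs, $\Omega\subset\mathcal Q$, and the unknown gain can be eliminated from the criterion. We use a finite-horizon notion of detectability in the spirit of [16].

**Definition 3.** The system is *detectable modulo $\mathfrak n$ on $\Omega$* if there is $T>0$ with the following property. Along every motion in $\Omega$ on $[0,T]$, each nonzero solution of $\dot\eta=A\eta$ with $C\eta(t)\in\{0\}\oplus\mathfrak n$ throughout satisfies $|\eta(T)|<|\eta(0)|$.

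**Theorem 3.** *Under the hypotheses of Theorem 2, suppose there are no inputs. A $G$-invariant observer on $\Omega$ with action $\chi$ exists if and only if*

*(a) the system is detectable modulo $\mathfrak n$ on $\Omega$, and*

*(b) some observer map $\phi$ makes $A-K^\phi C$ Hurwitz at every relative equilibrium in $\Omega$.*

*Proof.* Suppose $K^\phi$ is stabilizing. It vanishes on $\mathfrak n$, so the solutions in Definition 3 also solve (10). This gives (a). Constant motions give (b).

For the converse, we construct a gain as in Theorem 2. Fix a Riemannian metric on $\mathcal K$ and an inner product on $\mathfrak g$. Let $\Pi$ be the orthogonal projection of $\mathsf T_Y\mathcal K\oplus\mathfrak g$ with kernel $\mathfrak n$. For a positive definite $P(q)$ and a gain $W$, put
$$\mathcal L(P,W)=\dot P+PA+A^{\mathsf T}P-WC-C^{\mathsf T}W^{\mathsf T},$$
where the dot denotes differentiation along $V$. If $K=P^{-1}W$, the derivative of $\eta^{\mathsf T}P\eta$ along (10) is $\eta^{\mathsf T}\mathcal L(P,W)\eta$.

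*A pair from (a).* Let $\Omega_T$ be the compact set of points whose past of length $T$ lies in $\Omega$. It contains $E$. Near $\Omega_T$, define a weighted Gramian (compare [5, Sec. III]) by
$$\eta(0)^{\mathsf T}P_0(q)\eta(0)=\int_{-T}^0\Big(|\eta(t)|^2+c\,(T+t)\,|\Pi C\eta(t)|^2\Big)dt,$$
where $\dot\eta=A\eta$ along the motion with $q(0)=q$. The matrix $P_0$ is smooth and positive definite. With $W_0=\frac{cT}2C^{\mathsf T}\Pi$, differentiation gives
$$\eta(0)^{\mathsf T}\mathcal L(P_0,W_0)\eta(0)=|\eta(0)|^2-|\eta(-T)|^2-c\int_{-T}^0|\Pi C\eta|^2dt .$$
Consider the compact set where $q\in\Omega_T$ and $|\eta(0)|=1$. By (a), the right side is negative wherever the integral vanishes. Hence $\mathcal L(P_0,W_0)<0$ on $\Omega_T$ for large $c$.

*A pair from (b).* Near $E$, the matrix $B=A-K^\phi C$ is Hurwitz. Let $P_1$ solve $P_1B+B^{\mathsf T}P_1=-I$, and put $W_1=P_1K^\phi$. Then $\mathcal L(P_1,W_1)=\dot P_1-I$, and $\dot P_1=0$ on $E$. So $\mathcal L(P_1,W_1)\le-\frac12I$ on $\{q\in\Omega:|V|\le\epsilon\}$ for some $\epsilon>0$.

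*Interpolation.* Choose $\mu_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put
$$\mu=\mu_0\big(\delta\log(|V|/\epsilon)\big),$$
extended by one where $V=0$. This function is smooth and is supported where $|V|<\epsilon$. Along motions, $|\frac{d}{dt}\log|V||\le\|\nabla V\|$. Therefore $\dot\mu=O(\delta)$ on $\Omega$.

For $(P,W)=(1-\mu)(P_0,W_0)+\mu(P_1,W_1)$, we have
$$\mathcal L(P,W)=(1-\mu)\mathcal L(P_0,W_0)+\mu\mathcal L(P_1,W_1)+\dot\mu\,(P_1-P_0).$$
This is negative definite on $\Omega_T$ for small $\delta>0$.

Extend $K=P^{-1}W$ from a neighborhood of $\Omega_T$ by a cutoff. Every motion in $\Omega$ lies in $\Omega_T$ after time $T$, so $K$ is stabilizing. It vanishes on $\mathfrak n$ and equals $K^\phi$ on $E$. Theorem 2 applies. ∎

For a compact group and finitely many relative equilibria, (b) becomes a test from linear systems theory.

**Corollary 1.** *Suppose Assumption 1 holds, $G$ is compact, $n\ge2$, there are no inputs, and $E$ is finite. A $G$-invariant observer on $\Omega$ exists if and only if some action $\chi$ on $\mathbb R^n$ satisfies (a) and the following condition:*

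*(b′) for each $q\in E$, there is $\zeta\in\mathbb R^n$ such that the constant pair $\big(A,\ (H_X,\Lambda(\zeta)\Xi_X)\big)$ at $q$ is detectable.*

*For the trivial group, (a) alone is necessary and sufficient.*

*Proof.* By (7), (b) implies (b′) with $\zeta=\phi(q)$.

Conversely, at each $q\in E$, choose $L_1,L_2$ so that
$$A-L_1H_X-L_2\Lambda(\zeta)\Xi_X$$
is Hurwitz. After small perturbations, the points $\zeta$ are distinct and each $L_2$ is invertible. A compact orbit cannot be open in $\mathbb R^n$, so $\Lambda(\zeta)$ is not onto. Multiplying $L_2$ on the right by a reflection that fixes its range, if necessary, gives $\det(-L_2)>0$.

It remains to find an observer map with
$$\phi(q)=\zeta,\qquad\phi_X(q)=-L_2^{-1},\qquad\phi_Y(q)=L_2^{-1}L_1\qquad(q\in E).$$
On each of the finitely many fibers $\mathbb R^n\times\{Y\}$ that meet $E$, (D2) supplies a diffeomorphism with the first two properties. Extend these to $\mathcal Q$ by using disjointly supported cutoffs in $Y$, equal to one near those fibers, as isotopy parameters. Then precompose with the time-one flow of a compactly supported vertical field $w$ that vanishes on those fibers and has $w_Y(q)=-L_1$. This gives the third property, so (b) holds.

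For the trivial group, apply (a) to a constant motion. It shows that $\exp(AT)$ strictly contracts the unobservable subspace, which is (b′). ∎

## V. EXAMPLE: RIGID-BODY ANGULAR MOMENTUM OBSERVER

Consider a torque-free rigid body whose inertia matrix $J$ has distinct eigenvalues $J_1,J_2,J_3$. The attitude $R\in\mathsf{SO}(3)$ is measured, and the spatial angular momentum $x$ is to be estimated. With $S(a)b=a\times b$, the dynamics are
$$\dot x=0,\qquad\dot R=R\,S(J^{-1}R^{\mathsf T}x).$$
They are invariant under $(x,R)\mapsto(gx,gR)$ for $g\in\mathsf{SO}(3)$, with moving frame $\gamma(R)=R^{\mathsf T}$. The cross-section is a point, and
$$X=R^{\mathsf T}x,\qquad F=X\times J^{-1}X,\qquad C=J^{-1}.$$
The relative equilibria are the points of the principal axes.

The construction of [11] applies and gives $\phi=X-\ell$ for a constant vector $\ell$. Its error system is
$$\dot\eta=\big(S(\ell)J^{-1}-S(J^{-1}X)\big)\eta .$$
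The matrix has zero trace, so the error flow preserves volume. No choice of $\ell$ gives asymptotic stability along any motion. Theorem 3 shows that other invariant designs do converge.

**Proposition 1.** *This system has an $\mathsf{SO}(3)$-invariant observer on a compact set $\Omega\subset\mathbb R^3$, in the sense of Definition 2, if and only if $0\notin\Omega$.*

*Proof.* At $X=0$ we have $A=0$. For any action of $\mathsf{SO}(3)$ on $\mathbb R^3$, the map $\Lambda(\zeta)$ is singular because no orbit is open. Hence $A-K^\phi C$ is singular at $X=0$, and (b) fails.

Now let $0\notin\Omega$. Take the standard action, for which $K^\phi=\phi_X^{-1}S(\phi)$. Condition (a) holds because $\mathfrak n=0$ and $C$ is invertible.

To verify (b), let $p=\pm e_i$ be one of the six unit vectors on the principal axes. At $p$,
$$Ae_k=(J_k^{-1}-J_i^{-1})\,p\times e_k,$$
so $A$ is not scalar. Choose $\zeta\neq0$ such that $J\zeta$ is not an eigenvector of $A$, taking the six vectors $\zeta$ pairwise nonparallel. The kernel of $S(\zeta)J^{-1}$ is the line through $J\zeta$, so the pair $(A,S(\zeta)J^{-1})$ is observable.

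Choose $L$ with $A-LS(\zeta)J^{-1}$ Hurwitz. Only the restriction of $L$ to $\zeta^\perp$ matters. We may therefore set $L\zeta=p$ and perturb that restriction to make $L$ invertible. Replacing $(\zeta,L)$ by $(-\zeta,-L)$, if necessary, gives $\det L>0$.

By (D2), there is a diffeomorphism $\Psi$ of the unit sphere, isotopic to the identity, that agrees to first order at each $p$ with $\omega\mapsto L^{-1}\omega/|L^{-1}\omega|$. Choose a positive function $\rho$ on the sphere that agrees to first order at each $p$ with $|L^{-1}\omega|$. The map
$$t\omega\mapsto t\,\rho(\omega)\Psi(\omega),\qquad t>0,\ |\omega|=1,$$
is a diffeomorphism of $\mathbb R^3\setminus\{0\}$ isotopic to the identity. At $p$ it has value $\zeta$ and derivative $L^{-1}$.

Cutting off the vector field that generates the isotopy gives a diffeomorphism $\phi$ of $\mathbb R^3$ that agrees with this map near $\Omega$. By homogeneity, at each $tp\in E$,
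$$A-K^\phi C=t\big(A(p)-LS(\zeta)J^{-1}\big),$$
which is Hurwitz. Thus (b) holds, and Theorem 3 applies. ∎

## VI. CONCLUSIONS

Given a moving frame on the measured states, each invariant pre-observer of Definition 1 is determined by a group action on $\mathbb R^n$ and an observer map. For $n\ge2$, actions of finite type, compact operating sets and invariant inputs of bounded rate, we have characterized when the observer map can be chosen to give local exponential convergence. Integrability of the gain is required only on the stationary set. Elsewhere, the motion of the plant makes a suitable integrable gain act, on average, like the desired one.

The construction uses rapidly oscillating coordinates and gives no useful estimate of the region of attraction or of the sensitivity to noise. A corresponding criterion for global convergence is not obtained here.

## REFERENCES

[1] D. G. Luenberger, "An introduction to observers," *IEEE Trans. Autom. Control*, vol. 16, no. 6, 1971.

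[2] D. Karagiannis, D. Carnevale, and A. Astolfi, "Invariant manifold based reduced-order observer design for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 53, no. 11, 2008.

[3] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022; arXiv:2012.06158.

[4] H. Shim and L. Praly, "Remarks on equivalence between full order and reduced order nonlinear observers," in *Proc. IEEE Conf. Decision and Control*, 2003.

[5] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part II)," arXiv:1606.05834, 2016.

[6] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part III)," arXiv:2102.08340, 2021.

[7] D. Karagiannis, M. Sassano, and A. Astolfi, "Dynamic scaling and observer design with application to adaptive control," *Automatica*, vol. 45, no. 12, 2009.

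[8] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, no. 2, 2006.

[9] S. Bonnabel, P. Martin, and P. Rouchon, "Symmetry-preserving observers," *IEEE Trans. Autom. Control*, vol. 53, no. 11, 2008.

[10] R. Mahony, T. Hamel, and J. Trumpf, "Equivariant systems theory and observer design," arXiv:2006.08276, 2020.

[11] J. W. Hopwood and C. A. Woolsey, "A symmetry-preserving reduced-order observer," arXiv:2411.07998, 2024.

[12] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[13] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[16] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, no. 1, 1981.
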